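# Tight Path-Length Bounds for Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner can gain from slowly changing losses in the adversarial linear contextual bandit problem, with $K$ arms and $d$-dimensional contexts drawn from a known distribution. Without contexts, losses of path length $P$ allow regret $\tilde O(\sqrt{KP})$. With contexts, we show that the minimax regret is $\tilde\Theta(K\sqrt{dP})$ over log-concave distributions and $\tilde\Theta(Kd\sqrt P)$ over all distributions. This holds when $K$ and $d$ are at least polylogarithmic in the horizon $T$, and $P$ and $T/P$ are at least polynomial in $Kd$. Thus an extra factor $\sqrt K$ is unavoidable, and log-concavity is worth a factor $\sqrt d$. The lower bounds hold for oblivious adversaries. They also rule out bounds in terms of squared increments: the regret can be $\Omega(T^{1/4})$ when these sum to at most one.

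## 1 Introduction

In the adversarial linear contextual bandit problem of Neu and Olkhovskaya (2020), contexts are i.i.d. and the loss of each arm is a linear function that an adversary may change in every round. The worst-case regret is $\tilde\Theta(\sqrt{KdT})$. To do better when the losses vary little, Olkhovskaya, Mayo, van Erven, Neu and Wei (2023) proposed a second-order bound $\tilde O(K\sqrt{dV_T})$, where $V_T$ is the squared error of optimistic estimates of the losses. They suggest learning these estimates by online regression. Their bound has a factor $\sqrt K$ more than the worst-case rate and assumes log-concave contexts, and they ask whether either is necessary.

The quantity $V_T$ depends on the learner and its estimates, so it does not say what can be achieved in a given environment. We study the two questions for the *path length* $P_T$, the total movement of the loss functions, which depends on the losses alone. For this measure the answer to both is yes.

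Path-length bounds go back to Chiang et al. (2012) for full information and to Wei and Luo (2018) for bandits. Bubeck et al. (2019) found the optimal multi-armed rate $\tilde\Theta(\sqrt{KP_T})$. For loss sequences fixed in advance, Zhang (2026) has recently replaced the increments by their squares. For linear bandits without contexts, Bubeck et al. (2019) and Ito et al. (2020) obtain path-length bounds by learning the optimistic estimates.

For linear contextual bandits, later work has removed knowledge of the context distribution from worst-case bounds (Liu et al., 2023) and log-concavity from first-order bounds (van Erven et al., 2025). Wei et al. (2020) prove that loss predictors are of limited use in general contextual bandits, with a construction that does not have low-dimensional linear losses. In our setting, the only previous path-length lower bound we know of is $\Omega(\sqrt{KdP})$, obtained by running a worst-case instance for $P$ rounds.

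**Main Contributions.** We construct oblivious loss sequences of path length at most $P$ that force

$$R_T=\tilde\Omega\big(K\sqrt{dP}\big)\ \text{ for log-concave contexts},\qquad R_T=\tilde\Omega\big(Kd\sqrt P\big)\ \text{ for general contexts}.\tag{1}$$

We match both rates against adaptive adversaries. In the hard instances every individual increment is small, so the guarantee of Zhang (2026) has no contextual analogue.

For the upper bounds we cannot use the second-order theorem of Olkhovskaya et al. (2023), because we find a log-concave example on which their algorithm has nearly linear regret. We prove a substitute of order $\sqrt{KdV_T}$ as a lemma. The extra factors in (1) are therefore precisely the cost of learning the optimistic estimates.

**Techniques.** A lower bound needs noise that hides which arm is better. Slowly moving noise is predictable, however, and a learner who predicts it can earn negative regret. We therefore use noise that never changes which arms are best at any context. Noise shared by all arms has this property and is a known device (Dekel et al., 2014; Gerchinovitz and Lattimore, 2016), but it is observed in every round and so must be renewed quickly. We instead give small groups of arms their own noise and their own region of contexts, so that it can be renewed $\tilde\Omega(K)$ times more slowly. On a convex support the regions touch, and we build the noise from nested hinge functions that vanish on the decision boundaries.

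**Outline.** Section 2 gives the setting and the counterexample. Section 3 states the results, Section 4 reduces them to lemmas proved in the appendices, and Section 5 discusses what remains open.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Delta^K$ for the probability simplex and $L=\log T$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

### 2.1 Setting

In round $t\in[T]$ the environment picks $\theta_{t,1},\dots,\theta_{t,K}\in\mathbb R^d$, possibly depending on the past. Then a fresh context $X_t\sim\mathcal D$ is revealed. The learner picks $A_t\in[K]$ and observes $\ell_t(X_t,A_t)$, where $\ell_t(x,a)=\langle x,\theta_{t,a}\rangle$. The regret is

$$R_T=\sup_{\pi:\mathbb R^d\to[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\big).$$

Let $\mathcal X$ be the support of $\mathcal D$. Put $\|\theta\|=\sup_{x\in\mathcal X}|\langle x,\theta\rangle|$, with dual norm $\|\cdot\|_*$. The increments and the path length are

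$$\delta_t=\max_a\|\theta_{t+1,a}-\theta_{t,a}\|,\qquad P_T=\mathbb E\sum_{t<T}\delta_t .$$

For a single context, this is the max-norm path length of Bubeck et al. (2019).

**Assumptions.** The learner knows $\mathcal D$. The set $\mathcal X$ is bounded, $\Sigma=\mathbb E[XX^\top]\succ0$, and $\|\theta_{t,a}\|\le1$. We take $K\ge2$ and $T\ge\max\{K,d,4\}$.

### 2.2 A Counterexample for ContextEW

Theorem 3.1 of Olkhovskaya et al. (2023) implies regret $\tilde O(K\sqrt{dT})$ for their algorithm ContextEW under log-concave contexts. The following example contradicts this.

**Theorem 2.1.** *Let $K=2$ and $d=1$. There are constant losses and a uniform context distribution on an interval for which ContextEW, with its prescribed truncation level $\gamma_0=4\log(20T)$ and any learning rates, has $R_T\ge 2^{-14}\,T/\gamma_0^4$.*

The step that fails is their Lemma 4.2, which asserts that the vector $(Q_aX)_{a\in[K]}$ is log-concave, where $Q\in\Delta^K$ is the sampled distribution over arms. In our example its support is not even convex. The proof is in Appendix A.

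## 3 Path-Length Bounds

### 3.1 Algorithm Description

We first describe the method that will match the lower bounds. Let $\Lambda=\log(KT)$ and $\alpha=1-1/\Lambda$. Let $\Pi$ be the set of policies $\pi:\mathcal X\to\Delta^K$ with all $\pi_a\ge1/(KT)$. For $\pi\in\Pi$ and positive definite $d\times d$ matrices $M=(M_1,\dots,M_K)$, define

$$\langle\pi,\theta\rangle=\sum_a\mathbb E\big[\pi_a(X)\langle X,\theta_a\rangle\big],\qquad \Psi(\pi,M)=\sum_a\Big(\log\det M_a-\mathbb E\big[\pi_a(X)^\alpha|M_aX|\big]\Big).$$

Here $X\sim\mathcal D$ is an independent copy of the context, as in Neu and Olkhovskaya (2020). Given estimates $m_{t,a}$ determined by the past, round $t$ proceeds as follows.

1. Set $\eta_t=\big((150\Lambda)^2+\sum_{\tau<t}r_\tau^2/(Kd)\big)^{-1/2}$.
2. Find the saddle point $(\pi_t,M_t)$ of $\min_\pi\max_M\ \eta_t\langle\pi,m_t+\sum_{\tau<t}\hat\theta_\tau\rangle+\Psi(\pi,M)$.
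3. Play $A_t\sim\pi_t(X_t)$. Put $r_t=\langle X_t,\theta_{t,A_t}-m_{t,A_t}\rangle$ and $r_{t,a}=r_t\mathbf 1\{A_t=a\}$.
4. With the convention $0/0=0$, set
$$\hat\theta_{t,a}=m_{t,a}+r_{t,a}\,\pi_{t,a}(X_t)^{\alpha-1}\frac{M_{t,a}^2X_t}{|M_{t,a}X_t|}.$$

This is optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013) with a Tsallis entropy (Audibert and Bubeck, 2009) weighted by Lewis weights (Lewis, 1978). Lee and Sidford (2019) use such weights to build barriers.

We produce the estimates by one of two rules.

*Gradient rule* (Bubeck et al., 2019). By John's theorem, choose coordinates in which $|\theta|/\sqrt d\le\|\theta\|\le|\theta|$. Start from $m_{1,a}=0$, and let $m_{t+1,a}$ be the Euclidean projection of $m_{t,a}+r_{t,a}X_t$ onto $\{\|\theta\|\le1\}$.

*Smoothing rule.* Let $G\sim N(0,\Sigma)$ and $\Phi(y)=2\,\mathbb E\|y+\varsigma G\|_*$, where $\varsigma=O(L^5)$ is fixed in Appendix D. This is a Gaussian smoothing as in Abernethy et al. (2014). Start from $y_{1,a}=0$ and use $m_{t,a}=\nabla\Phi(y_{t,a})$. Set $y_{t+1,a}=y_{t,a}+r_{t,a}X_t$ if this vector has dual norm at most $\Phi(0)$, and $y_{t+1,a}=0$ otherwise.

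### 3.2 Results

**Theorem 3.1 (Log-Concave Lower Bound).** *Let $K,d\ge CL$ and $(d^3/T)^{1/5}\le\delta\le K^{-C}$. There is a distribution $\mathcal D$, uniform on a convex body, such that for every learner some deterministic loss sequence with all $\delta_t\le\delta$ gives*
$$R_T\ge c\,K\sqrt{d\,\delta T}\,/L^7 .$$

**Theorem 3.2 (General Lower Bound).** *Let $K\ge2$, $d\ge CL^2$ and $(Kd)^4/T\le\delta\le1/(Kd)$. There is a distribution $\mathcal D$ such that for every learner some deterministic loss sequence with all $\delta_t\le\delta$ gives*
$$R_T\ge c\,Kd\sqrt{\delta T}\,/L .$$

**Theorem 3.3 (Upper Bounds).** *Against any adaptive adversary, the algorithm with the gradient rule has $R_T\le CL^2(Kd\sqrt{P_T}+Kd)$. If $d\ge2$ and $\mathcal D$ has a log-concave density, then with the smoothing rule it has $R_T\le CL^4(K\sqrt{dP_T}+Kd)$.*

**Corollary 3.4 (Minimax Rates).** *Let $K,d\ge CL^2$ and $(Kd)^C\le P\le T/(Kd)^C$. Under the constraint $P_T\le P$, the minimax regret is $\tilde\Theta(K\sqrt{dP})$ for the worst log-concave $\mathcal D$ and $\tilde\Theta(Kd\sqrt P)$ for the worst general $\mathcal D$. This holds for both oblivious and adaptive adversaries.*

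*Proof.* Apply Theorem 3.1 or 3.2 with its largest allowed $\delta$ for $\lfloor(P-1)/\delta\rfloor$ rounds, and then set all losses to zero. The hypotheses hold if the constant in the corollary is large enough. Theorem 3.3 gives the upper bounds. ∎

### 3.3 Squared Increments

Let $P_T^{(2)}=\mathbb E\sum_t\delta_t^2$. Theorem 3.2 with $K=2$, $d=\lceil CL^2\rceil$ and $\delta=T^{-1/2}$ gives

$$P_T^{(2)}\le1\qquad\text{and}\qquad R_T=\Omega(T^{1/4}).$$

Theorem 3.1 with $K=d=\lceil CL\rceil$ and $\delta=(d^3/T)^{1/5}$ gives $(P_T^{(2)})^{1/2}=\tilde O(T^{3/10})$ and $R_T=\tilde\Omega(T^{2/5})$. Hence no bound of the form $\mathrm{poly}(K,d,L)\,(1+P_T^{(2)})^{1/2}$ is possible, even for log-concave contexts. Since $P_T\le(TP_T^{(2)})^{1/2}$, Theorem 3.3 shows that the correct dependence in these ranges is $(TP_T^{(2)})^{1/4}$.

## 4 Analysis

Both lower bounds are instances of one template, which we call a *masking scheme*. It has four ingredients.

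- **Contexts.** We have $X=S\cdot(1,U,Z)$ with $S,U,Z$ independent, $S\in\{0\}\cup[\frac12,1]$, and $Z$ uniform on $[-1,1]^{d'}$.
- **Groups.** There are disjoint groups of arms $\mathcal A_1,\dots,\mathcal A_J$. Group $j$ contains two *signal arms* $j^+$ and $j^-$.
- **Regions.** There are disjoint sets $H_1,\dots,H_J$ and subsets $H_j^\circ\subseteq H_j$, with $\mathbb P(S>0,U\in H_j)=p$ and $\mathbb P(S>0,U\in H_j^\circ)\ge p/2$.
- **Mask.** There is a jointly Gaussian family $f_t(u,a)$, affine in $u$ and independent of the contexts, with $f_t(u,j^+)=f_t(u,j^-)$.

A round is *active* if $S_t>0$. An active round is a *visit to $j$* if $U_t\in H_j$. It is *stray* if $A_t\in\mathcal A_j$ and $U_t\notin H_j$ for some $j$. Let $N$ be the number of stray rounds. For parameters $\gamma\in(0,1]$, $\mu\ge\mu'>0$ and $n_0\ge1$, we require three properties.

**(M1)** There are a deterministic $g\ge0$ and a deterministic map $\pi_0$, equal to $j^+$ on $H_j^\circ$ and to a non-signal arm outside $\bigcup_jH_j^\circ$, with the following property. On an event $\mathcal E$ of probability at least $1-T^{-2}$, independent of the contexts, all $t,u,a$ satisfy
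$$|f_t(u,a)|\le\tfrac12,\qquad|f_{t+1}(u,a)-f_t(u,a)|\le\delta,\qquad f_t(u,a)-f_t(u,\pi_0(u))\ge g(u,a).$$

**(M2)** If $a\in\mathcal A_j$ and $u\notin H_j$, then $g(u,a)\ge\gamma$. Moreover, for all $j$ and $x>0$,
$$\mathbb P\big(S>0,\ U\in H_j\setminus H_j^\circ,\ \min\nolimits_\pm g(U,j^\pm)<x\big)\le px/\gamma.$$

**(M3)** With probability at least $199/200$, the contexts are such that the following holds for every fixed action sequence. The covariance matrix $\Gamma$ of $(f_t(U_t,A_t))_{t\text{ active}}$ dominates a diagonal matrix with entries $\sigma_t^2\ge\mu'$. With at most $n_0N$ exceptions, every active round that plays a signal arm is non-stray and has $\sigma_t^2\ge\mu$.

Property (M1) makes predicting the mask useless. Properties (M2) and (M3) say that it can only be removed by stray pulls, which are expensive.

**Lemma 4.1.** *Suppose a masking scheme satisfies $Tp\ge100\,d'^3n_0^2\mu^3/(\gamma\mu')^2$. Then for every learner some deterministic loss sequence with all $\delta_t\le\delta$ gives*
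$$R_T\ge\frac{J\sqrt{\mu d'Tp}}{320}-1.$$

Both constructions have $J=\tilde\Omega(K)$, $d'\ge d/2$ and $\mu=\tilde\Omega(1)$. They differ in $p$. The noise of a group is renewed every $1/\delta$ rounds, and in that time it can mask about as many visits as it has dimensions. For general contexts we give each group noise of dimension $\Omega(d)$, so $p=\tilde\Omega(d\delta)$. On a convex body each dimension of the noise costs us one arm, so we use $O(L)$ dimensions and $p=\delta$. Appendix C proves the lemma and both lower bounds.

Theorem 3.3 follows by combining the next two lemmas, which are proved in Appendix D. Let $V_T=\mathbb E\sum_tr_t^2$.

**Lemma 4.2.** *For any $\mathcal D$ and any estimates with $\|m_{t,a}\|\le2$, the algorithm satisfies*
$$R_T\le61\Lambda\sqrt{KdV_T}+150Kd\Lambda^2+2.$$

**Lemma 4.3.** *Both rules ensure $\|m_{t,a}\|\le2$. However the arms are chosen, the gradient rule gives $V_T\le Kd(1+4P_T)$. If $d\ge2$ and $\mathcal D$ has a log-concave density, the smoothing rule gives $V_T\le CKL^6(1+P_T)$.*

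The last bound is the only place in the upper bound where log-concavity is used. It says that a moving linear function can be tracked from log-concave samples with no polynomial dependence on $d$.

## 5 Discussion

Olkhovskaya et al. (2023) asked which advances for bandits without contexts carry over to their setting. Path-length bounds do, at a cost of $\sqrt K$ beyond the natural guess $\sqrt{KdP}$, and a further $\sqrt d$ without log-concavity. Bounds in terms of squared increments do not.

We have not optimized the logarithmic factors or the polynomial thresholds on $P$ and $T/P$. Some condition on $d$ is needed, since $d=1$ amounts to two multi-armed bandits, and the rates for constant $d\ge2$ remain open. Our upper bounds concern regret only: we have not analysed the cost of computing the saddle point or $\nabla\Phi$.

## A Proof of Theorem 2.1

Let $h=1/(32\gamma_0^2)$, let $X$ be uniform on $[-h,1]$, and set $\theta_{t,1}=0$ and $\theta_{t,2}=1$. Playing arm 2 with probability $q$ has regret $xq$ at $x>0$ and $|x|(1-q)$ at $x<0$. Both are non-negative.

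Condition on the past. At context $x$, ContextEW proposes $q\in[0,1]$ with density proportional to $e^{-\beta xq}$, where $\beta\in\mathbb R$ is determined by the past. It repeats this until
$$\frac{(1-q)^2x^2}{\Sigma_1}+\frac{q^2x^2}{\Sigma_2}\le2\gamma_0^2,$$
where $\Sigma_1=\mathbb E[(1-q)^2X^2]$ and $\Sigma_2=\mathbb E[q^2X^2]$ under the proposal. Let $\beta_0=2h^{-3/2}$.

*Case $\beta\ge\beta_0$.* For $x>0$, the variable $xq$ is a truncated exponential of rate $\beta$. Hence $\Sigma_2\le2/\beta^2+h^3/3\le h^3$. At $x\le-h/2$, every accepted $q$ therefore has $q^2\le8\gamma_0^2h=1/4$. These contexts have probability at least $h/4$, so the round has regret at least $h^2/16$.

*Case $\beta<\beta_0$.* For $x\ge1/2$, the proposal stochastically dominates the truncated exponential of rate $\beta_0$. So it exceeds $1/(4\beta_0)$ with probability at least $1/2$. The test statistic has mean 2, so the first proposal is rejected with probability at most $\gamma_0^{-2}$. Thus, with probability at least $1/8$, we have $X\ge1/2$ and an accepted $q\ge1/(4\beta_0)$. The round has regret at least $h^{3/2}/128\ge h^2/16$.

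Summing over rounds gives $R_T\ge Th^2/16$. ∎

## B Auxiliary Lemmas

Put $\lambda=4\sqrt L$, so that a standard Gaussian exceeds $\lambda$ in absolute value with probability at most $2T^{-8}$. We use two further standard facts.

- A binomial variable with mean at most $s/10$ exceeds $s$ with probability at most $e^{-s}$.
- If $k\ge16\log J$, there are $v_1,\dots,v_J\in\{\pm1\}^k$ with $\|v_i-v_j\|_1\ge k/2$ for $i\ne j$. Random vectors work, by Hoeffding's inequality.

For such vectors and $y\in[-1,1]^k$, we write $D_j(y)=\|y-v_j\|_1=k-\langle y,v_j\rangle$. This function is affine, with values in $[0,2k]$.

A *tent process of rate* $\beta\in(0,1]$ in $\mathbb R^q$ is
$$\xi_t=\sum_{n=0}^T\phi_n(t)G_n,\qquad\phi_n(t)=(1-|\beta t-n|)_+,$$
where the *knots* $G_n$ are independent standard Gaussian vectors. Its $n$-th *window* is $\{t:\phi_n(t)>0\}$, which has at most $3/\beta$ rounds. Each round lies in at most two windows, and has weight at least $1/2$ in one of them, its *main* window. If $|\langle w,G_n\rangle|\le\lambda$ for all $n$, then
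$$|\langle w,\xi_t\rangle|\le\lambda,\qquad|\langle w,\xi_{t+1}-\xi_t\rangle|\le2\lambda\beta.\tag{2}$$
For fixed vectors $\psi_t$ and reals $c_t$,
$$\operatorname{Var}\Big(\sum_tc_t\langle\psi_t,\xi_t\rangle\Big)=\sum_n\Big|\sum_tc_t\phi_n(t)\psi_t\Big|^2.\tag{3}$$

**Lemma B.1.** *Let $\xi^1,\dots,\xi^J$ be independent tent processes. Suppose that the random part of $f_t(u,a)$ consists of a term $\langle\psi(u,a),\xi^j_t\rangle$ for $a\in\mathcal A_j$, and an independent term common to all arms. Fix the contexts, and assume the following.*

1. *The covariance of the common term over the active rounds is at least $\mu'I$.*
2. *Each window of $\xi^j$ has at most $s$ visits to $j$.*
3. *For all arms $a_t\in\mathcal A_j$ and reals $c_t$, indexed by the visits to $j$ in one such window,*
$$\Big|\sum_tc_t\psi(U_t,a_t)\Big|^2\ge4\mu\sum_{t:\,a_t=j^\pm}c_t^2.$$

*Then these contexts have the property in (M3), with $n_0=2s+1$.*

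*Proof.* Call a window of $\xi^j$ clean if it contains no stray pull of group $j$. In (3), drop the other windows and apply assumption 3 to the clean ones. This gives a diagonal lower bound with entry at least $\mu$ for every active signal pull whose main window is clean. The common term adds $\mu'I$. The remaining signal pulls are either stray or are visits in one of at most $2N$ unclean windows. There are at most $N+2sN$ of them. ∎

**Lemma B.2.** *Let $W$ be uniform on $[0,1]^{2s}$, let $E$ be an affine subspace of dimension less than $s$, and let $2s\varepsilon_0\le1$. Then $\mathbb P(\operatorname{dist}(W,E)\le\varepsilon_0)\le(2s\varepsilon_0)^s$.*

*Proof.* Take a basis matrix for the directions of $E$, and choose the $\dim E$ coordinates whose minor is largest in absolute value. By Cramer's rule, on $E$ every other coordinate is an affine function of the chosen ones, with linear coefficients in $[-1,1]$. Given the chosen coordinates of $W$, the event therefore confines each of at least $s$ other coordinates to an interval of length at most $2s\varepsilon_0$. ∎

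**Lemma B.3.** *Let $X$ have a log-concave density on $\mathbb R^d$ with $d\ge2$, and let $G\sim N(0,\mathbb E[XX^\top])$. There is $\kappa=O(\log d)$ such that:*

1. *every seminorm $F$ satisfies $\kappa^{-1}\mathbb EF(G)\le\mathbb EF(X)\le\kappa\,\mathbb EF(G)$;*
2. *if $A$ is closed, convex and symmetric with $\mathbb P(G\in A)\ge3/4$, then $\mathbb P(X\notin72\kappa L\cdot A)\le T^{-3}$.*

*Proof.* Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6) prove the two inequalities of part 1 for an isotropic log-concave vector and a standard Gaussian, with a constant $1\le\kappa_0\le C\log d$. The upper inequality is due to Eldan and Lehec (2013). By a linear change of variables, they hold for $X-\mathbb EX$ and $G_0\sim N(0,\operatorname{Cov}X)$.

Write $G=G_0+\zeta\,\mathbb EX$ with $\zeta$ an independent standard Gaussian. The triangle and Jensen inequalities give $\mathbb EF(G)\le(2\kappa_0+1)\mathbb EF(X)$ and $\mathbb EF(X)\le(\kappa_0+\sqrt{\pi/2})\,\mathbb EF(G)$. So $\kappa=3\kappa_0$ works.

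Borell's (1974) lemma states that if a log-concave vector lies in a symmetric convex set $A$ with probability at least $3/4$, then it lies outside $xA$ with probability at most $e^{-x/2}$, for $x\ge1$. Hence the gauge $F$ of $A$ has $\mathbb EF(G)\le3$, and so $\mathbb EF(X)\le3\kappa$. Markov's inequality gives $\mathbb P(X\in12\kappa A)\ge3/4$. Now apply Borell's lemma to $X$ with $x=6L$. ∎

## C Proofs of the Lower Bounds

### Proof of Lemma 4.1

Set $\epsilon=\sqrt{\mu/(100Tp)}$ and $\mathcal R=\epsilon\sqrt{d'}\,TJp=J\sqrt{\mu d'Tp}/10$. The hypothesis becomes
$$\epsilon\,d'^{3/2}\le\frac{\gamma\mu'}{100\,n_0\mu}\le\frac\gamma{100}.\tag{4}$$
Independently of everything else, draw $\omega_1,\dots,\omega_J$ i.i.d. and uniformly from $\{\pm1\}^{d'}$. Let $b(z,j^\pm)=\pm\epsilon\langle\omega_j,z\rangle$, and let $b(z,a)=0$ for the other arms. Define
$$\ell_t(X,a)=S\big(f_t(U,a)+b(Z,a)\big).$$
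These losses are linear in $X$. On $\mathcal E$ they lie in $[-1,1]$ and have increments at most $\delta$. Extend the learner arbitrarily to observations that are impossible on $\mathcal E$, and regard its random seed as part of the history.

**Step 1: a pointwise bound.** The comparator plays the better of $j^\pm$ on $H_j^\circ$, and plays $\pi_0$ elsewhere. Let $\iota_{t,j}=\pm1$ if $A_t=j^\pm$, and $\iota_{t,j}=0$ otherwise. Let $\partial$ be the union over $j$ of the sets $\{u\in H_j\setminus H_j^\circ:\min_\pm g(u,j^\pm)<\epsilon d'\}$. Put $\chi_t=0$ in inactive rounds, and in active rounds put
$$\chi_t=\frac\epsilon2\sum_j\mathbf 1\{U_t\in H_j^\circ\}\Big(|\langle\omega_j,Z_t\rangle|+\iota_{t,j}\langle\omega_j,Z_t\rangle\Big)+\frac\gamma4\mathbf 1\{t\text{ stray}\}-\epsilon d'\,\mathbf 1\{U_t\in\partial\}.$$

On $\mathcal E$, the regret of round $t$ is at least $\chi_t$. Indeed, by (M1) it is at least $S_t$ times
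$$g(U_t,A_t)+b(Z_t,A_t)+\epsilon\sum_j\mathbf 1\{U_t\in H_j^\circ\}|\langle\omega_j,Z_t\rangle|,$$
and in an active round $g+b$ is at least

- $\gamma-\epsilon d'\ge\gamma/2$, if the round is stray;
- $\epsilon\,\iota_{t,j}\langle\omega_j,Z_t\rangle$, if $A_t=j^\pm$ and $U_t\in H_j^\circ$;
- $-\epsilon d'\,\mathbf 1\{U_t\in\partial\}$, if $A_t=j^\pm$ and $U_t\in H_j\setminus H_j^\circ$;
- $0$, in all other cases.

Since $|\chi_t|\le1$, conditioning on $\mathcal E$ changes $\mathbb E\sum_t\chi_t$ by at most $2/T$. It therefore suffices to prove $\mathbb E\sum_t\chi_t\ge\mathcal R/32$ for the unconditioned Gaussian mask. Some realization of $(\omega,f)$ on $\mathcal E$ then has regret at least $\mathcal R/32-1$.

By (M2) and (4), the last term of $\chi_t$ costs at most $TJp(\epsilon d')^2/\gamma\le\mathcal R/100$ in total. The first term is non-negative. So we are done if $\mathbb EN\ge\mathcal R/\gamma$, and we now assume the opposite.

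**Step 2: the learner has little information.** Fix the seed and contexts with the property in (M3). Let $\mathbb P_\omega$ be the law of the observations given $\omega$, and $\mathbb P_0$ their law when $b=0$. Along the realized actions, let $\mathbf b=(b(Z_t,A_t))_{t\text{ active}}$, and let $\Gamma=BB^\top$ be the Cholesky factorization.

Given the earlier observations, $\ell_t(X_t,A_t)/S_t$ is Gaussian with variance $B_{tt}^2$ under both laws, and the two means differ by $B_{tt}(B^{-1}\mathbf b)_t$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)=\tfrac12\mathbb E_\omega\big[\mathbf b^\top\Gamma^{-1}\mathbf b\big]\le\tfrac12\mathbb E_\omega\sum_t\mathbf b_t^2/\sigma_t^2 .$$
By (M3),
$$\sum_t\frac{\mathbf b_t^2}{\sigma_t^2}\le\frac{\epsilon^2}\mu\sum_{t,j}\mathbf 1\{t\text{ is a visit to }j\}\langle\omega_j,Z_t\rangle^2+\frac{(\epsilon d')^2n_0N}{\mu'}.$$

Let $I$ be the mutual information between $\omega$ and the full history. Mutual information is at most the average divergence from any reference law. For contexts without the property in (M3), we bound it by the entropy $Jd'\log2$ instead. Using $\mathbb E\langle\omega_j,Z\rangle^2=d'/3$ and (4),
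$$I\le\frac{\epsilon^2d'TJp}{6\mu}+\frac{(\epsilon d')^2n_0\mathcal R}{2\mu'\gamma}+\frac{Jd'\log2}{200}\le Jd'\Big(\frac1{600}+\frac1{20000}+\frac1{200}\Big)\le\frac{Jd'}{100}.$$

**Step 3: little information implies regret.** Let $\bar\omega$ be the posterior mean of $\omega$ before round $t$. The coordinates of $\omega$ are independent, so their individual mutual informations with the history sum to at most $I$. Pinsker's inequality then gives $\mathbb E|\bar\omega|^2\le2I$.

The context $X_t$ is independent of $\omega$ and the past, so $\omega_j$ may be replaced by $\bar\omega_j$ in the following expectation. Cauchy–Schwarz gives
$$\sum_j\mathbb E\big[\mathbf 1\{S_t>0,U_t\in H_j^\circ\}\,\iota_{t,j}\langle\omega_j,Z_t\rangle\big]\ge-p\sum_j\frac{\mathbb E|\bar\omega_j|}{\sqrt3}\ge-p\sqrt{\frac{2JI}3}\ge-\frac{pJ\sqrt{d'}}{12}.$$
On the other hand, $\mathbb E\langle\omega_j,Z\rangle^4\le3(d'/3)^2$, so Hölder's inequality gives $\mathbb E|\langle\omega_j,Z\rangle|\ge\sqrt{d'}/3$. The first term of $\chi_t$ therefore has expectation at least $\frac\epsilon2pJ\sqrt{d'}\,(\frac16-\frac1{12})$. Hence $\mathbb E\sum_t\chi_t\ge\mathcal R/24-\mathcal R/100\ge\mathcal R/32$. ∎

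In the two constructions below, taking $C$ large forces $T$ to be large. Any unused arms are made copies of an existing arm, which does not help the learner.

### Proof of Theorem 3.2

**Contexts.** Let $J=\lfloor K/2\rfloor$, $\mathcal A_j=\{j^+,j^-\}$, $k=\lceil16L\rceil$ and $q=\lfloor d/4\rfloor$. Take $v_j$ and $D_j$ as in Appendix B.

By the restricted isometry property of random sign matrices (Baraniuk et al., 2008, Theorem 5.2), there are unit vectors $w_1,\dots,w_{T^3}\in\mathbb R^q$ such that any $s=\lfloor cq/L\rfloor$ or fewer of them have Gram matrix at least $I/2$. Since $d\ge CL^2$, we have $4L\le s\le d$.

Put $p=s\delta/30$, so that $Jp\le1$. Let $S$ be Bernoulli with mean $Jp$. Let $U=(Y,W)$, with $Y$ and $W$ independent and uniform on $\{v_j\}$ and $\{w_i\}$. Set $H_j=H_j^\circ=\{Y=v_j\}$. The vectors $(1,U)$ span a space of dimension $d_0\le d/2$. Identify it with $\mathbb R^{d_0}$ and take $d'=d-d_0$, so that $\Sigma\succ0$.

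**Mask.** Take independent tent processes in $\mathbb R^q$: $\xi^1,\dots,\xi^J$ of rate $\delta$, and $\xi^0$ of rate $J\delta$. Define
$$f_t\big((y,w),j^\pm\big)=\frac{D_j(y)}{8k}+\frac{\langle w,\ \xi^j_t+\xi^0_t/J\rangle}{128\lambda}.$$

**(M1) and (M2).** Let $\mathcal E$ be the event that every knot has inner product at most $\lambda$ in absolute value with every $w_i$. This involves at most $2T^5$ standard Gaussians, so $\mathbb P(\mathcal E)\ge1-T^{-2}$. By (2), on $\mathcal E$ we have $|f_t|\le1/2$ and increments at most $\delta$. At $y=v_i$, group $j\ne i$ is worse than group $i$ by at least $\frac1{16}-\frac2{128}\ge\frac1{32}$. So we may take $\gamma=1/32$ and $g(u,j^\pm)=\gamma\mathbf 1\{u\notin H_j\}$. The second part of (M2) is vacuous.

**(M3).** Consider the number of visits to $j$ in a window of $\xi^j$, and the number of active rounds in a window of $\xi^0$. Each is binomial with mean at most $3p/\delta=s/10$. With probability at least $1-2T^2e^{-s}-1/T\ge199/200$, all these counts are at most $s$ and $W_1,\dots,W_T$ are distinct.

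On this event, the Gram bound and (3) verify the assumptions of Lemma B.1 with
$$\mu=\frac1{8(128\lambda)^2}=\frac1{2^{21}L},\qquad\mu'=\frac\mu{J^2}.$$

**Conclusion.** Since $n_0=2s+1\le3s$, the hypothesis of Lemma 4.1 holds once $\delta T\ge14\,d'^3sJ^4$. This follows from $\delta T\ge(Kd)^4$. The lemma gives regret at least $cJ\sqrt{d's\,\delta T/L}-1$, and $s\ge cd/L$ completes the proof. ∎

### Proof of Theorem 3.1

**Contexts.** Let
$$s=\lceil4L\rceil,\quad q=2s,\quad J=\Big\lfloor\frac{K-1}{q+1}\Big\rfloor,\quad k=\lfloor\log_8(1/\delta)\rfloor,\quad d'=d-1-k-q.$$
The hypotheses give $J\ge cK/L$, $16\log J\le k\le L$ and $d'\ge d/2$. Take $v_j$ and $D_j$ as in Appendix B. Let $X$ be uniform on the convex body
$$\big\{x_0\cdot(1,y,w,z):\ x_0\in[\tfrac12,1],\ y\in[-1,1]^k,\ w\in[0,1]^q,\ z\in[-1,1]^{d'}\big\}.$$
Then $X=S\cdot(1,Y,W,Z)$, where the four components are independent and $Y,W,Z$ are uniform on their cubes. Put $U=(Y,W)$.

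**Regions.** The continuous function $F(\rho)=\mathbb P(D_j(Y)<\rho)$ does not depend on $j$. Shrinking towards $v_j$ shows that $F(x\rho)\ge x^kF(\rho)$ for $x\in[0,1]$. In particular $F(k/4)\ge8^{-k}\ge\delta$, so we can fix $\rho\le k/4$ with $F(\rho)=\delta$. Comparison with the volume of a simplex gives
$$64^{-k}\le\delta\le\frac{\rho^k}{2^kk!}\le\Big(\frac{e\rho}{2k}\Big)^k,$$
and hence $\rho\ge k/100$. The sets $H_j=\{D_j(y)<\rho\}$ are disjoint because $D_i+D_j\ge k/2$, and each has probability $p=\delta$.

Let $\nu=1/(200(q+1))$, and define the affine functions
$$h_{j,i}(u)=\rho-D_j(y)-\nu(i+w_i),\qquad i\in[q].$$
They satisfy $h_{j,1}\ge\dots\ge h_{j,q}$ and $|h_{j,i}|\le2k$, and they are at most $-\nu$ outside $H_j$. Set $H_j^\circ=\{h_{j,q}>0\}$. This set contains $\{D_j<\rho-1/200\}$, so its probability is at least $(1-\frac1{2k})^kp\ge p/2$.

**Mask.** There is a default arm $0$. Group $j$ consists of arms $(j,1),\dots,(j,q-1)$ and the signal arms $j^\pm$, both of which we also write as $(j,q)$. Take independent tent processes $\xi^1,\dots,\xi^J$ of rate $\delta$ in $\mathbb R^q$, and independent standard Gaussians $\zeta_t$. Define
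$$f_t(u,0)=\frac{\delta\zeta_t}{4\lambda},\qquad f_t\big(u,(j,i)\big)=\frac{\delta\zeta_t}{4\lambda}-\frac1{12kq}\sum_{l\le i}\Big(1+\frac{\xi^j_{t,l}}{2\lambda}\Big)h_{j,l}(u).$$

**(M1).** Let $\mathcal E$ be the event that all $\zeta_t$ and all knot coordinates lie in $[-\lambda,\lambda]$. It has probability at least $1-T^{-2}$. On $\mathcal E$, the factors in parentheses lie in $[\frac12,\frac32]$ and change by at most $\delta$ per round, by (2). Thus $|f_t|\le1/2$, and the increments are at most $\delta/2+\delta/6$.

At any $u$, the positive functions $h_{j,l}(u)$ all belong to one $j$ and form an initial segment in $l$. Let $\pi_0(u)$ be the arm whose sum contains exactly these terms. It is arm $0$ if there are none, and $j^+$ on $H_j^\circ$. Omitting a positive term or including a non-positive one can only increase the loss, whatever the noise. So (M1) holds with
$$g(u,0)=0,\qquad g\big(u,(j,i)\big)=\frac{(-h_{j,i}(u))_+}{24kq}.$$

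**(M2).** Take $\gamma=\nu/(24kq)\ge cL^{-3}$. The first part holds because $h_{j,i}\le-\nu$ outside $H_j$. The event in the second part requires $U\in H_j$ and $0\le-h_{j,q}(U)<\nu x/\gamma$. Given $Y$, the variable $h_{j,q}(U)$ is uniform on an interval of length $\nu$, so the probability is at most $px/\gamma$.

**(M3).** The common term has covariance $\mu'I$ with $\mu'=\delta^2/(256L)$. A window of $\xi^j$ has at most $3\le s/10$ visits to $j$ in expectation. So with probability at least $1-2T^2e^{-s}$, all these counts are at most $s$. Condition on values $Y_1,\dots,Y_T$ for which this holds.

Write $h_j=(h_{j,1},\dots,h_{j,q})$. The vector $\psi(u,(j,i))$ of Lemma B.1 is $-1/(24kq\lambda)$ times the *truncation* of $h_j(u)$ that keeps the first $i$ coordinates and sets the rest to zero.

Fix a visit $t$ to $j$, a window containing it, and one truncation for each other visit to $j$ in that window. There are at most $2Tq^s$ such choices. The chosen truncations span a space of dimension less than $s$ that is independent of $W_t$, while $h_j(U_t)$ is a translate of $-\nu W_t$. Apply Lemma B.2 with $\varepsilon_0=1/(6sq)$. Except with probability $2T\cdot3^{-s}$, the vector $h_j(U_t)$ is at distance at least $\nu\varepsilon_0$ from this span for all choices simultaneously. The two failure probabilities sum to less than $1/200$.

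Signal arms use the untruncated vector. Therefore, for the visits to $j$ in any window,
$$\Big|\sum_tc_t\psi(U_t,a_t)\Big|^2\ge\Big(\frac{\gamma\varepsilon_0}\lambda\Big)^2\max_{t:\,a_t=j^\pm}c_t^2\ge\frac1s\Big(\frac{\gamma\varepsilon_0}\lambda\Big)^2\sum_{t:\,a_t=j^\pm}c_t^2 .$$
Lemma B.1 now gives (M3) with $\mu=(\gamma\varepsilon_0/\lambda)^2/(4s)$, which satisfies $cL^{-12}\le\mu\le\gamma^2L^{-6}$.

**Conclusion.** We have $\mu'\le\mu$ because $\delta\le K^{-C}\le L^{-C}$. Moreover,
$$\frac{100\,d'^3n_0^2\mu^3}{(\gamma\mu')^2}=O(L^{-2})\,d^3\delta^{-4}\le d^3\delta^{-4}\le Tp .$$
Lemma 4.1 gives regret at least $c\,(K/L)\sqrt{L^{-12}d\,\delta T}-1$. The last term is absorbed because $\delta T\ge L^{4C}$. ∎

## D Proof of Theorem 3.3

### Proof of Lemma 4.2

**The saddle point.** The set $\Pi$ is convex and weakly compact in $L^2(\mathcal D)^K$. The function $\Psi$ is convex and continuous in $\pi$, hence weakly lower semicontinuous. It is concave and continuous in $M$. Since $\Sigma\succ0$, it tends to $-\infty$, uniformly in $\pi$, as $M$ leaves compact subsets of the positive definite cone. Sion's minimax theorem therefore gives a saddle point.

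Let $F(\pi)=\max_M\Psi(\pi,M)$, shifted to have minimum zero. The maximum is decreasing in each function $\pi_a^\alpha$, and multiplying one of these by a constant $x$ changes it by $-d\log x$. Since $1/(KT)\le\pi_a^\alpha\le1$, we get $0\le F\le Kd\Lambda$.

Put $w_a(x)=\pi_{t,a}(x)^\alpha|M_{t,a}x|$ and $u_a(x)=M_{t,a}x/|M_{t,a}x|$. By polar decomposition, $M_{t,a}$ is also optimal among all matrices with positive determinant. Differentiating along $(I+\tau E)M_{t,a}$, for an arbitrary matrix $E$, gives
$$\mathbb E\big[w_a(X)u_a(X)u_a(X)^\top\big]=I.\tag{5}$$
Given the past and $\theta_t$, the mean of $\hat\theta_{t,a}-m_{t,a}$ is thus
$$M_{t,a}\,\mathbb E[w_au_au_a^\top]\,M_{t,a}^{-1}(\theta_{t,a}-m_{t,a})=\theta_{t,a}-m_{t,a}.$$
So the estimator is unbiased.

**One round.** Let $\varphi(z)=\alpha(z-1)+1-z^\alpha$. On $(0,2]$ we have $\varphi''\ge1/(8\Lambda)$, and so $\varphi(z)\ge(z-1)^2/(16\Lambda)$. By convexity, $\varphi(z)\ge(z-1)/(16\Lambda)$ for $z\ge2$. Hence
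$$(1-z)y-\varphi(z)\le4\Lambda y^2\qquad\text{for }z>0,\ |y|\le1/(16\Lambda).\tag{6}$$

Let $O_t(\pi)=\langle\pi,m_t+\sum_{\tau<t}\hat\theta_\tau\rangle+F(\pi)/\eta_t$. Bound the maximum in $F(\pi)$ from below by its value at $M_t$, and use the first-order optimality of $\pi_t$. With $z_a=\pi_a/\pi_{t,a}$, this gives
$$O_t(\pi)\ge O_t(\pi_t)+\frac1{\eta_t}\sum_a\mathbb E\big[w_a\varphi(z_a)\big].$$
For $a=A_t$ we have $\eta_t\langle\pi_t-\pi,\hat\theta_t-m_t\rangle=\mathbb E[w_a(1-z_a)y]$, where
$$y(x)=\eta_tr_t\Big(\frac{\pi_{t,a}(x)}{\pi_{t,a}(X_t)}\Big)^{1-\alpha}\langle u_a(x),u_a(X_t)\rangle .$$
The middle factor is at most $(KT)^{1/\Lambda}=e$, and $|r_t|\le3$. So $|y|\le3e\eta_t\le1/(16\Lambda)$, and (5) gives $\mathbb E[w_ay^2]\le e^2\eta_t^2r_t^2$. By (6), every $\pi\in\Pi$ satisfies
$$O_t(\pi)+\langle\pi,\hat\theta_t-m_t\rangle\ge O_t(\pi_t)+\langle\pi_t,\hat\theta_t-m_t\rangle-30\Lambda\eta_tr_t^2 .$$

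**Summation.** Let $\mathrm{val}_t$ be the minimum over $\pi$ of the left-hand side, and let $\mathrm{val}_0=0$. Since $F\ge0$ and $\eta_t$ is non-increasing, $O_t(\pi_t)-\langle\pi_t,m_t\rangle\ge\mathrm{val}_{t-1}$. Thus
$$\mathrm{val}_t\ge\mathrm{val}_{t-1}+\langle\pi_t,\hat\theta_t\rangle-30\Lambda\eta_tr_t^2.$$
Put $\hat V_t=\sum_{\tau\le t}r_\tau^2$, and note that $\eta_t\le(Kd/\hat V_t)^{1/2}$. Summing over $t$ gives, for every $\pi\in\Pi$,
$$\sum_t\langle\pi_t-\pi,\hat\theta_t\rangle\le\frac{Kd\Lambda}{\eta_T}+30\Lambda\sum_t\eta_tr_t^2\le150Kd\Lambda^2+61\Lambda\sqrt{Kd\hat V_T}.$$
Let $\pi$ mix the comparator with the uniform policy at weight $1/T$, which costs at most 2 in total loss. Taking expectations, and using unbiasedness and Jensen's inequality, proves the lemma. ∎

### Proof of Lemma 4.3

Fix an arm $a$, and drop it from the notation for $\theta_t$, $m_t$ and $y_t$. Since $r_t^2=\sum_ar_{t,a}^2$, it suffices to bound $\mathbb E\sum_tr_{t,a}^2$.

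**Gradient rule.** In the chosen coordinates $|X_t|\le1$, so $|m_{t+1}-\theta_t|^2\le|m_t-\theta_t|^2-r_{t,a}^2$. All of $m_{t+1},\theta_t,\theta_{t+1}$ have Euclidean norm at most $\sqrt d$, and $|\theta_{t+1}-\theta_t|\le\sqrt d\,\delta_t$. Therefore
$$|m_{t+1}-\theta_{t+1}|^2\le|m_{t+1}-\theta_t|^2+4d\,\delta_t.$$
Telescoping gives $\sum_tr_{t,a}^2\le d+4d\sum_t\delta_t$.

**Smoothing rule.** Take $\kappa$ from Lemma B.3, and set $\beta=72\kappa L$ and $\varsigma=64\kappa\beta^2$. Since $\|X\|_*\le1$, part 1 of that lemma gives $\mathbb E\|G\|_*\le\kappa$. The function $\Phi$ is smooth and convex, with
$$\|\nabla\Phi\|\le2,\qquad\Phi(y)\ge2\|y\|_*,\qquad\Phi(0)\le2\kappa\varsigma=O(L^6).$$

Let $\mathcal B_y(v)=\Phi(y+v)-\Phi(y)-\langle\nabla\Phi(y),v\rangle$. This is a non-negative convex function of $v$ that vanishes at zero. Adding independent Gaussians shows that, for $x>0$,
$$\mathbb E\,\mathcal B_y(xG)=2\,\mathbb E\big\|y+\sqrt{\varsigma^2+x^2}\,G\big\|_*-2\,\mathbb E\|y+\varsigma G\|_*\le\frac{\kappa x^2}\varsigma .$$
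By Markov's inequality, the symmetric convex set $\{v:\mathcal B_y(xv)+\mathcal B_y(-xv)\le8\kappa x^2/\varsigma\}$ contains $G$ with probability at least $3/4$. Part 2 of Lemma B.3, with $x=\beta\rho$, shows that for each fixed $y$ and $\rho>0$,
$$\mathbb P\big(\max\nolimits_\pm\mathcal B_y(\pm\rho X)>\rho^2/8\big)\le T^{-3}.$$

Take a union bound over $\rho\in\{3i/T:i\in[T]\}$, and use that $\mathcal B_y$ is non-decreasing along rays from zero. With probability at least $1-T^{-2}$,
$$\mathcal B_y(rX)\le\frac{r^2}4+\frac3{T^2}\qquad\text{simultaneously for all }|r|\le3 .$$
For such $r$, we always have $\mathcal B_y(rX)\le12$. Since $X_t$ is independent of $y_t$ and the bound is uniform in $r$,
$$\mathbb E\,\mathcal B_{y_t}(r_{t,a}X_t)\le\tfrac14\mathbb E\,r_{t,a}^2+15/T^2.\tag{7}$$

Now consider the potential $\Xi_t(y)=\Phi(y)-\langle y,\theta_t\rangle$, which satisfies $\Xi_t(y)\ge\|y\|_*$ and $\Xi_t(0)=\Phi(0)$. Since $m_t=\nabla\Phi(y_t)$,
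$$\Xi_t(y_t+r_{t,a}X_t)=\Xi_t(y_t)-r_{t,a}^2+\mathcal B_{y_t}(r_{t,a}X_t).$$
A reset to zero happens only when the dual norm exceeds $\Phi(0)$, so it can only decrease the potential. Also $\|y_{t+1}\|_*\le\Phi(0)$, so $\Xi_{t+1}(y_{t+1})\le\Xi_t(y_{t+1})+\Phi(0)\delta_t$. Telescoping and applying (7) gives
$$\tfrac34\,\mathbb E\sum_tr_{t,a}^2\le\Phi(0)(1+P_T)+15/T.$$
Summing over the arms completes the proof. ∎
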